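# Optimal Query Complexity of Convex Stochastic Composition Optimization without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic composition optimization with a regularizer and linear constraints, when the inner and outer functions are only Lipschitz continuous and only their composition is convex. Yu and Huang [1] treated this setting by evaluating all $m$ inner functions in every iteration. We give an algorithm, com-ASG, that has the same iteration complexity and needs no full evaluation. It reaches accuracy $\epsilon$ with $\tilde O(\varrho\,\epsilon^{-6})$ queries, where $\varrho$ is the effective rank of the inner Jacobians. This bound is independent of the dimensions and of the numbers of component functions. We prove a lower bound that matches it up to logarithmic factors, even for a convex outer function. We also show that when $\varrho$ is unrestricted, $\Omega(m\epsilon^{-2})$ queries are necessary, so the cost of the full evaluations in [1] cannot be reduced.

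## 1 Introduction

Stochastic composition optimization was introduced in [2]. Yu and Huang [1] added a regularizer and linear constraints, which gives the problem

$$\min_{x\in\mathbb X,\ \omega}\ F(x)+R(\omega)\qquad\text{s.t.}\quad Ax+B\omega=0, \tag{1}$$

$$F(x)=f(g(x)),\qquad f=\frac1n\sum_{i=1}^n f_i,\qquad g=\frac1m\sum_{j=1}^m g_j .$$

Here $g_j:\mathbb R^q\to\mathbb R^r$, $f_i:\mathbb R^r\to\mathbb R$, the set $\mathbb X$ is convex and bounded, and $R$ is closed and convex.

We consider the most general case in [1]: $F$ is convex and the components have bounded derivatives, but nothing is Lipschitz smooth. The individual layers need not be convex or monotone.

In this case an accurate estimate of $g(x)$ does not give an accurate estimate of $\nabla f(g(x))$. The algorithm of [1] therefore computes $g$ exactly at every iterate, at a total cost of $O(m\epsilon^{-2})$ inner queries. This bound says nothing when $m$ is very large or when $g$ is an expectation. We determine what it costs to solve (1) by sampling instead.

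### 1.1 Motivating Examples

The first example is the nonsmooth counterpart of mean-variance minimization,

$$F(x)=\mathbf E_j h_j(x)+\lambda\,\mathbf E_i\big|h_i(x)-\mathbf E_jh_j(x)\big| .$$

It is convex when the losses $h_j$ are convex and $0\le\lambda\le1/2$ [3]. Its natural layers are $g_j(x)=(x,h_j(x))$ and $f_i(x,y)=y+\lambda|h_i(x)-y|$. In general $f_i$ is neither smooth nor convex.

The second example is the worst entropic risk among $r$ groups,

$$F(x)=\max_{l\le r}\ \log \mathbf E_j\exp h_{l,j}(x).$$

It is convex for convex losses, although its outer function $\max_l\log y_l$ is nonsmooth and nonconvex. Here the inner Jacobians have rank at most $r$, however large $q$ is.

Particular examples can sometimes be rewritten with better layers. Our results need no such reformulation.

### 1.2 Related Works

Most rates for composition problems assume a smooth outer function [2, 4, 5, 6, 7]. Nonsmooth outer functions have been handled under other structural assumptions. Zhang and Lan [8] obtain the optimal complexity $O(\epsilon^{-2})$ when every layer is convex and the outer layer is monotone unless the inner layer is affine. Prox-linear and Frank–Wolfe methods [9, 10, 11] need a convex $f$ and a smooth $g$. Ruszczyński [12] proves asymptotic convergence for a class of nonsmooth compositions. The gradient-free methods of [13] allow Lipschitz layers, with complexity polynomial in $q$.

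To our knowledge, no bound independent of both $m$ and $q$ was known for the class studied here, and no lower bound beyond the classical $\Omega(\epsilon^{-2})$.

The closest work in technique is that of Risteski and Li [14] on approximately convex functions. They show that in high dimension the tolerable error in function values is about $\epsilon^2/\sqrt q$. This gives bounds for (1) that are polynomial in $q$. The objective in our first lower bound follows their hidden-direction construction and the wall function of [15].

Our algorithm uses randomized smoothing [16], for which non-isotropic noise was studied in [17]. Its matrix potential is related to those used for AdaGrad [18] and online PCA [19]. Its estimate of $g$ arranges SVRG-type differences [20] on a binary tree, as in [21]. Our second lower bound starts from Nemirovski's function [22] with random directions, as in [23]. Spreading a weak signal over all components of a finite sum also appears in [24].

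### 1.3 Contribution

Let $\varrho$ bound the squared Frobenius norms of the inner Jacobians, in units of the squared Lipschitz constant. One can always take $\varrho\le\min\{q,r\}$. Put

$$d_\epsilon=\min\{q,\ \varrho\,\epsilon^{-2}\}.$$

- **Upper bound.** com-ASG solves (1) with $O(\epsilon^{-2})$ iterations and outer queries, and $\tilde O(d_\epsilon\epsilon^{-4})\le\tilde O(\varrho\,\epsilon^{-6})$ inner queries. The same order holds for compositions of any fixed depth.
- **Matching lower bound.** If $q\ge\epsilon^{-2}$, every randomized algorithm needs $\tilde\Omega(\min\{m,d_\epsilon\epsilon^{-4}\})$ queries. The dimension-free complexity is therefore $\tilde\Theta(\varrho\,\epsilon^{-6})$, compared with $\Theta(\epsilon^{-2})$ under the layerwise assumptions of [8].
- **Optimality of full evaluation.** If $q$ and $\varrho$ are unrestricted, the complexity is $\Theta(m\epsilon^{-2})$.

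### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\partial g(x)\in\mathbb R^{r\times q}$ for a Jacobian. For $u=(x,\omega)$ let $P(u)=F(x)+R(\omega)$. The feasible set of (1) is $\mathbb U$, and $u^*=(x^*,\omega^*)$ is a solution. A tilde in $\tilde O$, $\tilde\Omega$ or $\tilde\Theta$ hides powers of $\log(1/\epsilon)$ and $\log d_\epsilon$.

## 2 Algorithm

A *query* names one component $f_i$ or $g_j$ and a point. The oracle returns the value and derivative there. At a point of nondifferentiability it may use any rule that depends only on the function near that point, such as returning the Clarke Jacobian.

We describe the compositional adaptively smoothed gradient method (com-ASG) in units where the components are $1$-Lipschitz and $\mathbb X$ has diameter at most $1$. The number of iterations is $K=2^L$ with $L\ge1$. With $\varrho$ and $\sigma$ as in Section 3, set

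$$d=\min\{q,2\varrho K\},\qquad \eta=\frac1{\sqrt K},\qquad \nu=\frac{\eta}{\sqrt d},\qquad \delta=\eta\nu,\qquad N=\lceil dK\rceil . \tag{2}$$

All mini-batches are drawn uniformly with replacement, using fresh randomness.

**Algorithm 1** (com-ASG). Input: $x^0\in\mathbb X$. For $k=0,\dots,K-1$:

1. Compute the reference value $y^k$ by (4).
2. Draw $\xi^k\sim\mathcal N(0,I)$ and set $z^k=x^k+\nu\Sigma_k^{1/2}\xi^k$, with $\Sigma_k$ from Section 2.1.
3. Draw a mini-batch $\mathbb N_k$ of size $N$. Define
$$\hat g_k(z)=y^k+\frac1N\sum_{j\in\mathbb N_k}\big(g_j(z)-g_j(x^k)\big),$$
and compute $\hat g_k(z^k)$ and $J_k=\partial\hat g_k(z^k)$. ($2N$ queries)
4. Draw $i_k$ uniformly, and draw $\zeta^k$ uniformly from the ball of radius $\delta$ in $\mathbb R^r$. Set
$$\nabla\hat F_k=J_k^T\,\nabla f_{i_k}\big(\hat g_k(z^k)+\zeta^k\big).\qquad\text{(1 query)}$$
5. Set $u^{k+1}\in\arg\min_{(x,\omega)\in\mathbb U}\ \langle\nabla\hat F_k,x\rangle+R(\omega)+\frac1{2\eta}\|x-x^k\|^2$.

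Output: $\bar u=\frac1K\sum_{k=1}^Ku^k$.

Step 5 is a deterministic convex problem of the form handled by batch ADMM. It uses no queries, and we take it to be solved exactly. The vector $\zeta^k$ ensures that the derivative in Step 4 exists almost surely.

### 2.1 Adaptive Smoothing

Integration by parts shows that two functions with nearly equal values have nearly equal *expected* gradients under a Gaussian perturbation. This replaces smoothness in our analysis.

The perturbation must have norm $O(\epsilon)$, so isotropic noise leaves only $\epsilon/\sqrt q$ for each direction. However, gradient errors can occur only in directions on which the inner Jacobians act. We therefore place the noise in directions on which they have acted before.

If $d=q$, we take $\Sigma_k=I$. Otherwise we take

$$\Sigma_0=\frac1qI,\qquad \Sigma_{k+1}=\Sigma_k+J_k^TJ_k+(x^{k+1}-x^0)(x^{k+1}-x^0)^T. \tag{3}$$

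The current Jacobian may act on entirely new directions, so the bias of a single step can be of order one. The analysis shows that the accumulated bias along the one direction $x^*-x^0$ is small.

### 2.2 Reference Values

The value $y^k$ must approximate $g(x^k)$ to accuracy $\delta$. Estimating it afresh would cost about $\delta^{-2}$ queries per iteration. We instead use about $\delta^{-2}\log^2K$ queries for the whole run.

Let $y^0$ be the average of $g_j(x^0)$ over $M_0=\lfloor\sigma^2/\delta^2\rfloor+1$ samples. For $k\ge1$, let $2^l$ be the largest power of two dividing $k$. Call $l$ the *level* of $k$, and put $\pi(k)=k-2^l$. With a mini-batch $\mathbb M_k$ of size $M_k$, set

$$y^k=y^{\pi(k)}+\frac1{M_k}\sum_{j\in\mathbb M_k}\big(g_j(x^k)-g_j(x^{\pi(k)})\big),\qquad M_k=\Big\lfloor \frac{L\|x^k-x^{\pi(k)}\|^2}{\delta^2}\Big\rfloor+1. \tag{4}$$

Convexity will imply that the squared distances on each level have bounded expected sum.

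## 3 Theoretical Results

We use the following assumptions.

**Assumption 1.** $\mathbb X$ is closed and convex with diameter at most $D$. The function $F$ is convex on $\{x:\operatorname{dist}(x,\mathbb X)<D\}$, and $R$ is closed and convex. Problem (1) and the subproblems in Step 5 have solutions.

**Assumption 2.** Each $f_i$ is $C_f$-Lipschitz and each $g_j$ is $C_G$-Lipschitz. For some $\varrho\ge1$, we have $\|\partial g_j(x)\|_F^2\le\varrho\,C_G^2$ wherever the Jacobian exists.

**Assumption 3.** At the initial point, $\frac1m\sum_j\|g_j(x^0)-g(x^0)\|^2\le\sigma^2C_G^2D^2$.

Measuring $x$ in units of $D$, $g$ in units of $C_GD$ and $P$ in units of $C_fC_GD$ gives the normalization of Section 2. It leaves $\varrho$ and $\sigma$ unchanged.

**Theorem 1.** Under Assumptions 1–3, the output of Algorithm 1 is feasible and

$$\mathbf E\,P(\bar u)-P(u^*)\le\frac{16\,C_fC_GD}{\sqrt K}.$$

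The algorithm makes $K$ outer queries. Its expected number of inner queries is at most

$$\big(\sigma^2+700\log_2^2K\big)\,K^2\min\{q,2\varrho K\}.$$

We say that an algorithm *reaches accuracy $\epsilon$ with $Q$ queries* if it never makes more than $Q$ queries and, with probability at least $2/3$, returns a feasible $u$ with $P(u)-P(u^*)\le\epsilon\,C_fC_GD$.

**Corollary 1.** For $\epsilon\in(0,1]$, com-ASG reaches accuracy $\epsilon$ with

$$O\big(d_\epsilon\,\epsilon^{-4}\,(\sigma^2+\log^2(2/\epsilon))\big)$$

queries.

*Proof.* Let $K$ be the least power of two with $K\ge(96/\epsilon)^2$. Abort the run if it would exceed six times the bound on its expected number of queries. By Markov's inequality, each of the two ways to fail has probability at most $1/6$. ∎

Any mini-batch larger than $m$ can be replaced by the exact average without affecting the proof. The cost is then also $O(m\epsilon^{-2})$. If Assumption 3 is dropped, as in [1], we compute $y^0$ exactly and pay $m+\tilde O(d_\epsilon\epsilon^{-4})$. Thus $m$ enters additively.

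The next theorem shows that the dependence on $\epsilon$, $\varrho$ and $q$ in Corollary 1 is optimal.

**Theorem 2.** There are absolute constants $c_0,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, $\varrho\ge1$, $m\ge1$ and $q\ge\epsilon^{-2}$. Suppose a randomized algorithm reaches accuracy $\epsilon$ with $Q$ queries on every instance that satisfies Assumptions 1–3 with these parameters and $\sigma=1$, where $r$ is arbitrary. Then

$$Q\ge c_0\min\Big\{m,\ \frac{d_\epsilon\,\epsilon^{-4}}{\log^2d_\epsilon}\Big\}.$$

This holds even if $n=1$, $f$ is convex, $R=0$ and $A=-B=I$.

Hence the query complexity is $\tilde\Theta(d_\epsilon\epsilon^{-4})$ whenever $q\ge\epsilon^{-2}$ and $m\ge d_\epsilon\epsilon^{-4}$. In the hard instance, all inner coordinates but one are either affine, or convex and used monotonically by $f$. One nonconvex coordinate is enough to force the exponent $6$.

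Yu and Huang place no restriction on the effective rank. In that generality, their full evaluations have the optimal cost.

**Theorem 3.** There are absolute constants $c_0,\epsilon_0>0$ such that, for all $m\ge1$ and $\epsilon\le\epsilon_0$, the following holds. If $q$, $r$ and $\varrho$ are unrestricted, every randomized algorithm that reaches accuracy $\epsilon$ under Assumptions 1–3 with $\sigma=1$ needs at least $c_0\,m\,\epsilon^{-2}$ queries. This holds even if $n=1$, $f$ is convex, $R=0$, $A=-B=I$, and all components are infinitely differentiable.

Finally, the exponent does not grow with the depth of the composition.

**Theorem 4.** Let $F=f\circ g^H\circ\dots\circ g^1$ satisfy Assumption 1 with $D=1$. Suppose every layer is an average of $1$-Lipschitz components, the components of each $g^l$ have variance at most $\sigma^2$ at every point, and $\|\partial g^1_j\|_F^2\le\varrho$. Then a multi-level version of Algorithm 1 satisfies Theorem 1, with the bound on inner queries multiplied by $O(H^3)$.

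All proofs are in the appendix.

## 4 Conclusion

Convexity of the composition and Lipschitz continuity of its layers suffice to solve (1) by sampling. The dimension-free query complexity is $\tilde\Theta(\varrho\,\epsilon^{-6})$. Without a bound on $\varrho$ it is $\Theta(m\epsilon^{-2})$.

Besides the logarithmic factors, our bounds leave gaps in three cases: dimension $q<\epsilon^{-2}$, constant inner dimension $r$, and fixed $\varrho$ with $m\ll d_\epsilon\epsilon^{-4}$. The results concern queries and do not count the arithmetic cost of Steps 2 and 5.

## 5 Appendix

### 5.1 Proof of Theorem 1

We take $C_f=C_G=D=1$. Let $\mathcal F_k$ be the history up to and including the computation of $y^k$, and let $\mathbf E_k$ be expectation given $\mathcal F_k$. Both $x^k$ and $\Sigma_k$ are $\mathcal F_k$-measurable.

The vectors $z^k$ and $\zeta^k$ have conditional densities. By Rademacher's theorem, all derivatives used below exist almost surely, and

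$$\|J_k\|\le1,\qquad\|J_k\|_F^2\le\varrho,\qquad\|\nabla\hat F_k\|\le1,\qquad\|\nabla F(z^k)\|\le1.$$

Under (3), $\operatorname{tr}\Sigma_k\le1+k(\varrho+1)\le2\varrho K$ for $k<K$. For either choice of $\Sigma_k$ we therefore have

$$\mathbf E_k\|z^k-x^k\|^2\le\nu^2d=\eta^2. \tag{5}$$

**Lemma 1.** The error $e^k=y^k-g(x^k)$ satisfies $\mathbf E\|e^k\|^2\le2\delta^2$ for $0\le k<K$.

*Proof.* The choice of $M_0$ gives $\mathbf E\|e^0\|^2\le\delta^2$. Given everything before $\mathbb M_k$ is drawn, the increment $e^k-e^{\pi(k)}$ has mean zero and second moment at most $\|x^k-x^{\pi(k)}\|^2/M_k\le\delta^2/L$. The sequence $k,\pi(k),\pi(\pi(k)),\dots$ reaches $0$ in at most $L$ steps. Its increments are martingale differences, so their second moments add. ∎

**Lemma 2.** If $a$ is $\mathcal F_k$-measurable and $\|a\|\le2$, then

$$\mathbf E\big\langle\nabla F(z^k)-\nabla\hat F_k,\ \Sigma_k^{1/2}a\big\rangle\le8\eta .$$

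*Proof.* Condition on $\mathcal F_k$, $\mathbb N_k$ and $\zeta^k$, and consider the Lipschitz function

$$\phi(z)=F(z)-f\big(\hat g_k(z)+\zeta^k\big).$$

By Fubini's theorem, for almost every $\zeta^k$ the chain rule applies to every $f_i(\hat g_k(\cdot)+\zeta^k)$ at almost every $z$. Hence $\nabla\phi(z^k)$ is the mean of $\nabla F(z^k)-\nabla\hat F_k$ over $i_k$. Gaussian integration by parts gives

$$\mathbf E_{\xi^k}\big\langle\nabla\phi(z^k),\Sigma_k^{1/2}a\big\rangle=\frac1\nu\,\mathbf E_{\xi^k}\big[\phi(z^k)\langle\xi^k,a\rangle\big].$$

Since $f$ is $1$-Lipschitz,

$$|\phi(z^k)|\le\delta+\|e^k\|+\Big\|\frac1N\sum_{j\in\mathbb N_k}\big(g_j(z^k)-g_j(x^k)\big)-\big(g(z^k)-g(x^k)\big)\Big\|.$$

Given $\mathcal F_k$, the batch $\mathbb N_k$ is independent of $z^k$. By (5), the last norm has conditional second moment at most $\eta^2/N\le\delta^2$. Thus

$$\big(\mathbf E_k\,\phi(z^k)^2\big)^{1/2}\le2\delta+\|e^k\|. \tag{6}$$

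By the Cauchy–Schwarz inequality and Lemma 1, the expectation in the lemma is at most $2(2+\sqrt2)\delta/\nu\le8\eta$. ∎

The next lemma controls the directions that have not yet received enough noise.

**Lemma 3.** Under (3), let $W_k=(I+\Sigma_k)^{-1}$. For every $h\in\mathbb R^q$,

$$\sum_{k=0}^{K-1}\|J_kW_kh\|^2\le2\|h\|^2.$$

*Proof.* We have $W_{k+1}\preceq(W_k^{-1}+J_k^TJ_k)^{-1}$ and $J_kW_kJ_k^T\preceq I$. The Woodbury identity gives

$$W_k-W_{k+1}\succeq W_kJ_k^T\big(I+J_kW_kJ_k^T\big)^{-1}J_kW_k\succeq\tfrac12W_kJ_k^TJ_kW_k .$$

Sum over $k$ and use $W_0\preceq I$. ∎

**Lemma 4.** Let $\mathcal E_k(x)=\langle\nabla F(z^k)-\nabla\hat F_k,\ x^k-x\rangle$. Then

$$\mathbf E\,\mathcal E_k(x^s)\le8\eta\quad(s\le k),\qquad\qquad\sum_{k=0}^{K-1}\mathbf E\,\mathcal E_k(x^*)\le11\sqrt K .$$

*Proof.* If $\Sigma_k=I$, both claims follow directly from Lemma 2. Assume (3).

For $s\le k$ we have $\Sigma_k\succeq(x^s-x^0)(x^s-x^0)^T$, and hence $\|\Sigma_k^{-1/2}(x^s-x^0)\|\le1$. Lemma 2 with $a=\Sigma_k^{-1/2}(x^k-x^s)$ proves the first claim.

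For the second, put $h=x^*-x^0$. Since $h=\Sigma_kW_kh+W_kh$,

$$x^k-x^*=\Sigma_k^{1/2}a-W_kh,\qquad a=\Sigma_k^{-1/2}(x^k-x^0)-\Sigma_k^{1/2}W_kh .$$

We have $\|\Sigma_k^{1/2}W_k\|\le1/2$, so $\|a\|\le3/2$ and Lemma 2 applies to the first part.

For the other part, the Lipschitz continuity of $f_{i_k}$ and $f$ gives

$$|\langle\nabla\hat F_k,W_kh\rangle|\le\|J_kW_kh\|,\qquad|\langle\nabla F(z^k),W_kh\rangle|\le\|\partial g(z^k)W_kh\|.$$

Also $\partial g(z^k)=\mathbf E[J_k\mid\mathcal F_k,z^k]$. Jensen's inequality now yields

$$\mathbf E\,\mathcal E_k(x^*)\le8\eta+2\,\mathbf E\|J_kW_kh\|.$$

By Lemma 3 and the Cauchy–Schwarz inequality, the sum over $k$ is at most $8\sqrt K+2\sqrt{2K}\le11\sqrt K$. ∎

**Lemma 5.** Almost surely, for every $u=(x,\omega)\in\mathbb U$,

$$P(u^{k+1})-P(u)\le\frac{\|x^k-x\|^2-\|x^{k+1}-x\|^2}{2\eta}+\mathcal E_k(x)+2\|z^k-x^k\|+2\eta .$$

*Proof.* We first claim that

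$$F(x^k)-F(x)\le\langle\nabla F(z^k),x^k-x\rangle+2\|z^k-x^k\|. \tag{7}$$

If $\|z^k-x^k\|<1$, this follows from the gradient inequality at $z^k$ and the Lipschitz continuity of $F$. Otherwise it holds because $F(x^k)-F(x)-\langle\nabla F(z^k),x^k-x\rangle\le2\|x^k-x\|\le2$.

Let $b=\|x^{k+1}-x^k\|$. Optimality in Step 5 gives

$$\langle\nabla\hat F_k,x^{k+1}-x\rangle+R(\omega^{k+1})-R(\omega)\le\frac{\|x^k-x\|^2-\|x^{k+1}-x\|^2-b^2}{2\eta}.$$

Add (7), and use $F(x^{k+1})\le F(x^k)+b$ and $\langle\nabla\hat F_k,x^k-x^{k+1}\rangle\le b$. The lemma follows from $2b-b^2/(2\eta)\le2\eta$. ∎

*Proof of Theorem 1.* Let $\Delta_k=\mathbf E\,P(u^k)-P(u^*)\ge0$ for $k\ge1$.

*Accuracy.* Sum Lemma 5 with $u=u^*$. By (5) and Lemma 4,

$$\sum_{k=1}^K\Delta_k\le\tfrac12\sqrt K+11\sqrt K+4\sqrt K\le16\sqrt K. \tag{8}$$

Convexity of $\mathbb U$ and of $P$ on $\mathbb U$ gives the first assertion.

*Queries.* For $1\le s\le t\le K$, sum Lemma 5 over $k=s,\dots,t-1$ with $u=u^s$. Since $P(u^{k+1})\ge P(u^*)$, we obtain

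$$\mathbf E\|x^t-x^s\|^2\le2\eta(t-s)(\Delta_s+12\eta). \tag{9}$$

Fix a level $l\in\{0,\dots,L-1\}$. For $k=2^l$ we use $\|x^k-x^0\|^2\le1$. Every other $k$ of level $l$ has $\pi(k)\ge2^{l+1}$. For such $k$, let

$$\mathcal W_k=\{\pi(k)-2^l+1,\dots,\pi(k)\}.$$

For each $s\in\mathcal W_k$, inequality (9) gives

$$\mathbf E\|x^k-x^{\pi(k)}\|^2\le2\,\mathbf E\|x^k-x^s\|^2+2\,\mathbf E\|x^{\pi(k)}-x^s\|^2\le12\,\eta\,2^l(\Delta_s+12\eta).$$

Average this over $s\in\mathcal W_k$. The sets $\mathcal W_k$ on one level are disjoint, so (8) yields

$$\sum_{k<K\text{ of level }l}\mathbf E\|x^k-x^{\pi(k)}\|^2\le1+12\eta\big(16\sqrt K+12\sqrt K\big)=337.$$

There are $L$ levels, and $\delta^{-2}=dK^2$. The expected number of inner queries is therefore

$$M_0+2\sum_{k=1}^{K-1}\mathbf EM_k+2KN\le\sigma^2dK^2+1+2K+674L^2dK^2+2K(dK+1).$$

This is at most $(\sigma^2+700L^2)dK^2$. ∎

### 5.2 Proof of Theorem 2

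In both lower bounds, $\mathbb X$ is the unit ball, $x^0=0$, $n=1$, $R=0$ and $A=-B=I$. We use $C_f=2$, $C_G=4$ and $D=2$, so accuracy $\epsilon$ means an objective gap of at most $16\epsilon$. Other values follow by rescaling. It suffices to construct a random instance on which the algorithm fails with probability at least $1/2$.

We use the spherical cap bound [25, Lemma 2.2]. If $v$ is uniform on the unit sphere of a $p$-dimensional subspace, then for fixed $x\ne0$ and $0<c<1$,

$$\Pr\big(\langle v,x\rangle\ge c\|x\|\big)\le e^{-pc^2/2}. \tag{10}$$

Both constructions use a convex function that reveals $v$ only to an algorithm that has sampled many inner components. Let $\theta_1,\dots,\theta_M$ be uniform on the unit spheres of mutually orthogonal $p'$-dimensional subspaces, independent of each other and of $v$. Then $\bar\theta=M^{-1/2}\sum_l\theta_l$ is a unit vector. For $0<c\le1/2$ and $\mu>0$, define

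$$\Gamma_0(y,b)=c\|y\|+\tfrac12\|b\|+\mu,\qquad\Gamma(y,b)=\max\big\{\langle\bar\theta,b\rangle-\langle v,y\rangle,\ \Gamma_0(y,b)\big\}. \tag{11}$$

The function $\Gamma$ is convex and $\sqrt2$-Lipschitz.

**Lemma 6.** Suppose a procedure with no access to $v$ adaptively examines at most $M/16$ of the vectors $\theta_l$ and then chooses $(y,b)$. Except with probability at most $e^{-pc^2/2}+16/p'$, we have $\Gamma=\Gamma_0$ on the ball of radius $\mu/3$ around $(y,b)$.

*Proof.* By (10), $-\langle v,y\rangle\le c\|y\|$ except with probability $e^{-pc^2/2}$.

The examined part of $\bar\theta$ has norm at most $1/4$. Given the observations, the unexamined $\theta_l$ are still independent and uniform. Their contribution to $\langle\bar\theta,b\rangle$ has mean zero and variance at most $\|b\|^2/p'$. By Chebyshev's inequality, it is at most $\|b\|/4$ except with probability $16/p'$.

Outside these two events, the first entry of the maximum in (11) is at most $\Gamma_0(y,b)-\mu$. The difference of the two entries is $3$-Lipschitz, which proves the lemma. ∎

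*Proof of Theorem 2.*

*Parameters.* Note that $d_\epsilon\ge\epsilon^{-2}$. Set

$$\gamma=40\epsilon,\quad p=\Big\lfloor\frac{d_\epsilon}{1600}\Big\rfloor,\quad c=\sqrt{\frac{8\ln d_\epsilon}{p}},\quad s=c+\gamma,\quad\beta=16c\gamma s,\quad\mu=\frac\beta4,\quad p'=\lceil d_\epsilon^4\rceil .$$

Then $p\le q$ and $\gamma^2p\le\varrho$. Moreover,

$$c=O\big(\sqrt{\ln d_\epsilon/d_\epsilon}\big),\qquad s=O\big(\epsilon\sqrt{\ln d_\epsilon}\big),\qquad\beta^{-2}=\Omega\big(d_\epsilon\epsilon^{-4}/\ln^2d_\epsilon\big).$$

For small $\epsilon_0$ we have $c,\gamma\le1/2$ and $\beta\le1$. Put $M=\min\{m,\lfloor\beta^{-2}\rfloor\}$. If $c_0$ is small and $Q$ violates the bound of the theorem, then $Q\le M/16$ and $Q\le d_\epsilon^3$.

*The instance.* All functions of $x$ depend only on its first $p$ coordinates, so we write $x\in\mathbb R^p$. Let $v$ be uniform on the unit sphere of $\mathbb R^p$, and define

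$$w(x)=\max\{\langle e,x\rangle:\ \|e\|\le1,\ \langle e,v\rangle\le c\},\qquad F(x)=\max\{-\gamma\langle v,x\rangle,\ w(x)-s\}.$$

The function $F$ is convex and $1$-Lipschitz. Since $w(v)=c$, we have $F(v)=-\gamma$. Define also the $1$-Lipschitz function

$$F_1(x)=\max\{\Gamma(\gamma x,\beta\bar\theta)-\beta,\ \|x\|-s\}=\max\Big\{-\gamma\langle v,x\rangle,\ c\gamma\|x\|-\frac\beta4,\ \|x\|-s\Big\}. \tag{12}$$

Split $\{1,\dots,m\}$ into $M$ groups of sizes $m_l\ge m/(2M)$. For $j$ in group $l$, let $b_j=\beta m\,\theta_l/(m_l\sqrt M)$. Then $\frac1m\sum_jb_j=\beta\bar\theta$ and $\|b_j\|\le2\beta\sqrt M\le2$. The components are

$$g_j(x)=\big(F(x)-F_1(x),\ \|x\|-s,\ \gamma x,\ b_j\big),\qquad f(a,a',y,b)=a+\max\{\Gamma(y,b)-\beta,\ a'\}.$$

By construction $f\circ g=F$. The function $f$ is convex and $\sqrt3$-Lipschitz. Each $g_j$ is $\sqrt6$-Lipschitz, and $\|\partial g_j\|_F^2\le5+\gamma^2p\le6\varrho$. The variance of $g_j(x)$ is at most $4$. Thus Assumptions 1–3 hold.

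*The first coordinate is hidden.* We claim that $F-F_1$ vanishes near every $x$ such that

$$x=0\qquad\text{or}\qquad\langle v,x\rangle<c\|x\|. \tag{13}$$

Near $0$, the entry $-\gamma\langle v,x\rangle$ is strictly the largest in both $F$ and $F_1$.

On the open set $\langle v,x\rangle<c\|x\|$ we have $w(x)=\|x\|$. It is therefore enough to show that the middle entry of (12) is redundant there. If $\|x\|\le2s$, then

$$c\gamma\|x\|-\beta/4\le-2c\gamma s\le-\gamma\langle v,x\rangle.$$

If $\|x\|>2s$, then $c\gamma\|x\|\le\|x\|/2\le\|x\|-s$. This proves the claim.

*Indistinguishability.* Form a reference instance by replacing the first coordinate of each $g_j$ by $0$ and replacing $\Gamma$ by $\Gamma_0$. Run the algorithm on it for at most $Q$ queries. This run has no access to $v$ and examines at most $M/16$ of the $\theta_l$.

Consider the event that all inner query points and the output satisfy (13), and that $\Gamma=\Gamma_0$ near all outer query points. By (10) and Lemma 6, this event fails with probability at most

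$$(Q+1)\cdot17\,d_\epsilon^{-4}\le\tfrac12 .$$

On this event the two instances agree near every query point. By induction on the queries, the run on the true instance coincides with the reference run. Its output $\bar x$ satisfies (13), so if it is feasible then $F(\bar x)\ge-c\gamma\ge-\gamma/2$. The gap is then at least $\gamma/2=20\epsilon>16\epsilon$. ∎

### 5.3 Proof of Theorem 3

We chain about $\epsilon^{-2}$ copies of (11), arranged so that they must be opened one after another. Set

$$S=\lfloor(40\epsilon)^{-2}\rfloor\ge2,\qquad\tau=\frac1{4S^{3/2}},\qquad c=\mu=\frac{\tau}{40S\sqrt m},\qquad\kappa=\frac\mu{10}.$$

Here *mollifying* means convolving with a smooth probability density supported in the ball of radius $\kappa$. This preserves convexity and Lipschitz constants.

*The instance.* Let $\mathbb R^q=(\mathbb R^p)^S$ with $p$ large. Let $v_1,\dots,v_S$ be independent, with $v_t$ uniform on the unit sphere of the $t$-th block. For each $t$, independently draw $\theta_{t,1},\dots,\theta_{t,m}$ as in Section 5.2, with $M=m$ and $p'=p$. Let $\Gamma_t$ be the function (11) built from $v_t$ and $\bar\theta_t$. Put

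$$\ell_t(x)=-\langle v_t,x\rangle-t\tau,\qquad\psi(x)=2\sqrt{1+\|x\|^2}-4 .$$

Fix the following three smooth maps.

- A $1$-Lipschitz radial map $x\mapsto\hat x$ with $\hat x=x$ for $\|x\|\le5$ and $\|\hat x\|\le\min\{\|x\|,6\}$.
- A function $\chi:\mathbb R\to\mathbb R$ with $0\le\chi'\le1$, $\chi=0$ on $[-\mu/2,\mu/2]$, and $|a-\chi(a)|\le\mu$.
- The mollification $\Pi$ of the Euclidean projection $\Pi^0$ onto $\{\alpha\in\mathbb R^S:\alpha\ge0,\ \sum_t\alpha_t=\tau/2\}$.

Recall that $\Pi^0(a)_t=(a_t-\lambda)_+$ for a threshold $\lambda\ge\max_sa_s-\tau/2$. The largest coordinate of $\Pi^0(a)$ is at least $\tau/(2S)$. The function $a_t\mapsto a_t-(a_t-\lambda)_+/(2\sqrt m)$ is increasing, and $\|\Pi(a)-\Pi^0(a)\|\le\kappa$. These facts give

$$\Pi(a)_t=0\ \ \text{if }a_t\le\max_sa_s-\tau,\qquad\quad a_t-\frac{\Pi(a)_t}{2\sqrt m}\le\max_sa_s-10\mu+\kappa\ \ \text{for all }t. \tag{14}$$

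Define

$$\tilde\ell_t(x)=-\chi(\langle v_t,\hat x\rangle)-t\tau,\qquad y(x)=\hat x-\sum_t\chi(\langle v_t,\hat x\rangle)\,v_t,\qquad\alpha(x)=\Pi(\tilde\ell(x)).$$

The $v_t$ are orthonormal, so the three vector-valued maps $\tilde\ell$, $y$ and $\alpha$ are $1$-Lipschitz. They satisfy

$$\|y(x)\|\le6,\qquad\tilde\ell_t(x)-\langle v_t,y(x)\rangle=\ell_t(\hat x),\qquad|\tilde\ell_t(x)-\ell_t(\hat x)|\le\mu .$$

The inner components are

$$g_j(x)=\Big(\psi(x),\ \ \tilde\ell(x)-\frac{\alpha(x)}{\sqrt m},\ \ y(x),\ \ \big(\alpha_t(x)\,\theta_{t,j}\big)_{t\le S}\Big).$$

The outer function $f$ is the mollification of

$$f^0(a_0,a,y,b)=\max\Big\{a_0,\ \max_{t\le S}\big(a_t+\Gamma_t(y,b_t)\big)\Big\}.$$

All components are smooth. The function $f$ is convex and $\sqrt3$-Lipschitz, each $g_j$ is $\sqrt{10}$-Lipschitz, and the variance of $g_j(x)$ is at most $\|\alpha(x)\|^2\le1$.

*Convexity of $F=f\circ g$.* The last block of $g(x)$ is $(\alpha_t\bar\theta_t/\sqrt m)_{t\le S}$. At the point $g(x)$ we therefore have

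$$a_t+\Gamma_t(y,b_t)=\max\Big\{\ell_t(\hat x),\ \ \tilde\ell_t(x)-\frac{\alpha_t(x)}{2\sqrt m}+\mu\|y(x)\|+\mu\Big\}.$$

By (14), the second entry is at most

$$\max_s\tilde\ell_s(x)-3\mu+\kappa\le\max_s\ell_s(\hat x)-\mu.$$

A shift $U$ of norm at most $\kappa$ changes each piece of $f^0$ by at most $2\kappa$. Since $4\kappa<\mu$, the second entries never attain the overall maximum, even after the shift. The remaining pieces of $f^0$ are affine, so

$$f^0(g(x)+U)=\max\Big\{\psi(x)+U_0,\ \max_t\big(\ell_t(\hat x)+U_t\big)\Big\},$$

where $U_0,\dots,U_S\in[-2\kappa,2\kappa]$ depend on $U$ but not on $x$.

We may replace $\hat x$ by $x$ in this formula. Indeed, for $\|x\|>5$ we have $\psi(x)\ge\|x\|+1$, so the first entry dominates in both versions. Thus $F$ is an average of convex functions, and

$$\big|F(x)-\max\{\psi(x),\ \max_t\ell_t(x)\}\big|\le2\kappa. \tag{15}$$

At the unit vector $S^{-1/2}\sum_tv_t$ this gives $\min_{\mathbb X}F\le-S^{-1/2}+2\kappa$.

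*Indistinguishability.* Suppose $Q\le(S-1)\lceil m/16\rceil$. Divide the queries into rounds $t=1,\dots,S-1$ of at most $\lceil m/16\rceil$ consecutive queries.

In a reference run, answer the queries of round $t$ from a modified instance. For every $s\ge t$, this instance replaces $\chi(\langle v_s,\hat x\rangle)$ by $0$ and $\Gamma_s$ by $\Gamma_0$. It has $\tilde\ell_s\le\tilde\ell_t-\tau$ for $s>t$, so $\alpha_s\equiv0$ for $s>t$ by (14).

Consequently, through round $t$ the reference run has no access to $v_s$ for $s\ge t$, or to $\theta_{s,j}$ for $s>t$. It examines $\theta_{t,j}$ only when it queries $g_j$ during round $t$. Before any outer query in that round, it has examined at most $\lceil m/16\rceil-1\le m/16$ of these vectors.

The numbers $Q$, $S$ and $\mu$ do not depend on $p$. By (10), Lemma 6 and a union bound, for large $p$ the following statements all hold with probability at least $1/2$.

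- Every inner query $x$ in round $t$ has $|\langle v_s,\hat x\rangle|<\mu/2$ for all $s\ge t$.
- Within distance $\mu/3$ of every outer query in round $t$, we have $\Gamma_s=\Gamma_0$ for all $s\ge t$.
- The output $\bar x$, if feasible, has $\langle v_S,\bar x\rangle\le\mu$.

Since $\kappa<\mu/3$, the true and modified components then agree near every query point. By induction, the true run coincides with the reference run. By (15), a feasible output satisfies $F(\bar x)\ge-\mu-S\tau-2\kappa$. Therefore

$$F(\bar x)-\min_{\mathbb X}F\ \ge\ \frac{3}{4\sqrt S}-2\mu\ \ge\ \frac1{2\sqrt S}\ \ge\ 20\epsilon .$$

Any successful algorithm thus needs $Q>(S-1)m/16=\Omega(m\epsilon^{-2})$. ∎

### 5.4 Proof of Theorem 4

Let $\delta'=\delta/H$. Use $\delta'$ in place of $\delta$ in the batch sizes $M_k$, and take $N=\lceil4\eta^2/\delta'^2\rceil$. Different layers use independent batches. In this proof $l$ indexes the layers.

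*Reference values.* Put $y^k_0=x^k$. For $l=1,\dots,H$, compute $y^k_l$ as in Section 2.2, evaluating the components of $g^l$ at $y^k_{l-1}$ and $y^{\pi(k)}_{l-1}$. For $k=0$, average their values at $y^0_{l-1}$. Induction on $l$ gives

$$\|y^k_l-y^{\pi(k)}_l\|\le\|x^k-x^{\pi(k)}\|.$$

The proof of Lemma 1 then shows that $e^k_l=y^k_l-g^l(y^k_{l-1})$ satisfies $\mathbf E\|e^k_l\|^2\le2\delta'^2$.

*Gradient estimate.* For $z\in\mathbb R^q$ define $z_0=z$ and

$$z_l=y^k_l+\frac1N\sum_{j\in\mathbb N_{k,l}}\big(g^l_j(z_{l-1})-g^l_j(y^k_{l-1})\big)+\zeta_l,$$

where the $\zeta_l$ are independent and uniform in balls of radius $\delta'$. Let $\nabla\hat F_k$ be the gradient of $z\mapsto f_{i_k}(z_H)$ at $z^k$. The chain rule applies almost surely, because every layer is differentiated at a point with a conditional density. In (3), let $J_k$ be the Jacobian of $z\mapsto z_1$ at $z^k$.

*Analysis.* At $z=z^k$ we have $\|z_l-y^k_l\|\le\|z^k-x^k\|+\delta$. By (5), this has conditional root mean square at most $2\eta$. Hence

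$$\big(\mathbf E_k\|z_l-g^l(z_{l-1})\|^2\big)^{1/2}\le\|e^k_l\|+2\delta'.$$

All layers are $1$-Lipschitz, so $|F(z^k)-f(z_H)|\le\sum_l\|z_l-g^l(z_{l-1})\|$. Thus (6) holds for $\phi(z)=F(z)-f(z_H)$, with $\|e^k\|$ replaced by $\sum_l\|e^k_l\|$. This sum has mean at most $\sqrt2\,\delta$, so Lemma 2 remains valid.

For every vector $h$ we also have $|\langle\nabla\hat F_k,h\rangle|\le\|J_kh\|$ and $|\langle\nabla F(z^k),h\rangle|\le\|\partial g^1(z^k)h\|$. Lemmas 3–5 and inequalities (8) and (9) therefore hold unchanged, with $g^1$ in place of $g$. There are $H$ layers, and each batch is larger by a factor $O(H^2)$. ∎
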